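\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Stochastic-Adversarial Channels: The Closed-Loop Capacity for Bit-Flips and for Two General Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice communicates with Bob over a noisy channel and receives noiseless feedback. An online adversary, Calvin, sees each input as it is sent, overhears the feedback, and has a limited budget with which to tamper with the transmission. We determine the capacity when Calvin may flip a fraction $p$ of the bits entering a binary symmetric channel BSC($q$). For every $q<1/2$, it follows the capacity curve of BSC($p$) and BSC($q$) in cascade, and then the tangent to this curve that vanishes at $p=1/3$. The case $q=0$ is the theorem of Berlekamp and Zigangirov. The result comes from a single-letter formula that we prove for two classes of finite channels. These include all symmetric binary-input arbitrarily varying channels with one cost constraint and a free idle state. They also include adversarial substitutions at the input of any memoryless channel with linearly independent rows. In both classes, deterministic polynomial-time codes achieve capacity. An example shows that the formula does not extend to all channels.
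\end{abstract}

\section{Introduction}

The value of feedback depends on the source of the errors. It does not raise the capacity of a discrete memoryless channel (DMC) \cite{shannon}. Against an adversary who flips a fraction $p$ of the bits, it moves the cut-off for positive rate from $p=1/4$ to $p=1/3$. Berlekamp \cite{berlekamp} and Zigangirov \cite{zigangirov} found the capacity in the adversarial case: it is $1-h_2(p)$ for small $p$, continued by the tangent through $(1/3,0)$.

Suresh, Ruzomberka and Love \cite{srl} introduced a model with errors of both kinds. An online adversary, Calvin, erases or flips at most $pn$ of the $n$ bits that Alice sends. The bits then pass through a binary erasure channel BEC($q$) or a binary symmetric channel BSC($q$). Calvin also sees what Bob has received so far, an ability that they call \textit{feedback snooping}. For erasures, they found the capacity under both open-loop and closed-loop encoding. For bit-flips, they gave open-loop bounds, and the study was continued in \cite{srwl}. Suresh and Love \cite{poster} raised the closed-loop bit-flip problem and guessed that its cut-off is $p=1/3$. To our knowledge, this capacity has remained undetermined.

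Two obstacles separate the problem from its noiseless version:
\begin{itemize}
\item \textbf{Calvin's flips cannot be counted.} The classical schemes track how many flips each message would need in order to explain Bob's reception. With a BSC present, feedback shows that a bit was changed but does not show why.
\item \textbf{The noise cannot be charged to Calvin.} Treating all errors as adversarial gives rate zero once their total fraction reaches $1/3$. For $q\ge 1/6$ this happens at every $p\in[1/4,1/3)$, where the open-loop capacity is zero as well \cite{srl}.
\end{itemize}
We prove the following results:
\begin{itemize}
\item We find the closed-loop capacity for bit-flips, for all $p$ and all $q<1/2$ (Theorem~\ref{thm:bsc}). The cut-off is $1/3$ at every such noise level.
\item More generally, we give a single-letter capacity formula for two classes of cost-constrained arbitrarily varying channels (AVCs), which we call \textit{balanced} and \textit{equidistant} (Theorem~\ref{thm:main}). They cover substitutions at the input of any DMC with linearly independent rows, symmetric or not. Our codes are deterministic, run in polynomial time, and remain reliable if Calvin knows the message.
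\item We exhibit a channel outside these classes for which the formula fails, whatever cut-off is used in it (Proposition~\ref{prop:counter}).
\item For bit-flips with $0<q<1/2$, we show that any BSC noise on the snooping link makes Calvin no more harmful than random flips (Theorem~\ref{thm:noisy}).
\end{itemize}

Open-loop capacities against online adversaries without random noise were obtained in \cite{djls,cjl,zjls}. AVCs with feedback but without a budget were studied in \cite{ahlswede,ahlswedecai}. Feedback against a budget-limited adversary, with no random noise, is treated in \cite{adl,joshi,rjlp}, and an efficient binary scheme for certain values of $p$ appears in \cite{wuwagner}. The related problem of error exponents for a DMC with feedback is the subject of the recent preprint \cite{reliability}.

Our proofs use several known ideas. The converse joins the babble-and-push attack of \cite{djls,srl} to Berlekamp's three-message argument \cite{berlekamp}, and uses Blackwell's approachability argument \cite{blackwell} to handle asymmetric channels. The encoder splits weighted intervals of messages, as in \cite{horstein,zigangirov,shayevitz}. It replaces random noise by bets on the output, a device that Li \cite{li} has developed for channel coding in general. The step that makes the bounds meet is to choose the inputs and the bets together, by running the exponential weights algorithm \cite{freund} on \textit{pairs} of candidates.

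\section{Channel Models}

Let $\cX$, $\cS$ and $\cY$ be finite input, state and output alphabets. Alice holds a message $U$, uniform on $\{1,\dots,M\}$, where $M=\lceil 2^{nR}\rceil$. Channel use $t=1,\dots,n$ proceeds as follows.
\begin{enumerate}
\item Alice draws $X_t$ from a distribution $f_t(\cdot\,|\,U,X^{t-1},Y^{t-1})$. Thus encoding is closed-loop and may be stochastic.
\item Calvin picks a state $S_t$, possibly at random. He knows the code, $X^t$, $Y^{t-1}$, and his own past states and costs.
\item The channel draws an output $Y_t$ and a cost $\Gamma_t$ from a joint law that depends only on $(X_t,S_t)$. Costs lie in a finite subset of $[0,\infty)$.
\end{enumerate}
We write $W(y|x,s)$ for the law of the output and $c(x,s)$ for the mean cost. In most examples the cost is not random. Calvin must keep $\sum_t\Gamma_t\le pn$ with probability one, where $p>0$. We assume throughout that every input has an \textit{idle} state of cost zero.

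Bob forms an estimate $\hat U$ from $Y^n$. The error probability $P_e$ is maximized over messages and over Calvin's strategies. The capacity $C_f(p)$ is the supremum of the rates $R$ at which $P_e\to0$ is possible as $n\to\infty$.

A \textit{substitution channel} is specified by a DMC $T$ from $\cX$ to $\cY$. Calvin replaces the input $x$ by any $s\in\cX$ at cost $\ind\{s\ne x\}$, and $W(y|x,s)=T(y|s)$. When $T$ is BSC($q$), this is the model BSC($q$)-ADV($p$)-FS of \cite{srl} with transmitter feedback.

\textit{Notation and Definitions:} Logarithms are to base $2$, $h_2$ is the binary entropy function, and $a\star b=a(1-b)+b(1-a)$. We write $\delta_x$ for a point mass and $D(\cdot\|\cdot)$ for relative entropy. For a distribution $v$ on $\cY$, let
\[
\kappa(x,v)=\min\Big\{\sum_s a(s)c(x,s):\ \sum_s a(s)W(\cdot|x,s)=v\Big\},
\]
where $a$ ranges over distributions on $\cS$ and $\min\emptyset=\infty$. Calvin \textit{imposes} $v$ when he draws his state from a minimizing $a$. The function $\kappa(x,\cdot)$ is convex, and it is continuous on the polytope where it is finite.

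A channel $V=(V_x)_{x\in\cX}$ is \textit{admissible} if every $\kappa(x,V_x)$ is finite. For an input distribution $P$, let $I(P,V)$ be the mutual information and let $K(P,V)=\sum_xP(x)\kappa(x,V_x)$. For $\beta>0$ and $\tau\in[0,\infty]$, define
\begin{align}
E(P,\beta)&=\min_{V\text{ admissible}}\big[I(P,V)+\beta K(P,V)\big],\nonumber\\
E(\beta)&=\max_P E(P,\beta),\nonumber\\
F_\tau(p)&=\sup_{\beta>0}\big[\min\{E(\beta),\beta\tau\}-\beta p\big].\label{eq:F}
\end{align}
The function $F_\tau$ is nonnegative, finite and convex, hence continuous for $p>0$. It vanishes for $p\ge\tau$. Lagrange duality, applied for each $P$, gives the equivalent form
\begin{equation}\label{eq:primal}
F_\tau(p)=\sup_P\ \min_{\substack{0\le\alpha\le1,\ V\text{ admissible}\\ \alpha K(P,V)+(1-\alpha)\tau\le p}}\alpha\, I(P,V),
\end{equation}
with the convention $0\cdot\infty=0$.

A function $\varphi:\cY\to\mathbb R$ is an \textit{estimator for $x$} if it never overestimates Calvin's cost in the mean:
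\begin{equation}\label{eq:est}
\sum_yW(y|x,s)\varphi(y)\le c(x,s)\quad\text{for all }s\in\cS.
\end{equation}
The set $\Phi_x$ of these estimators is convex and contains $0$. Lowering the values of an estimator gives another estimator. By linear programming duality,
\begin{equation}\label{eq:lp}
\kappa(x,v)=\sup_{\varphi\in\Phi_x}\sum_yv(y)\varphi(y).
\end{equation}

We consider two classes of channels, each with a \textit{cut-off} $\tau$.
\begin{itemize}
\item A channel is \textbf{balanced} if $\cX=\{0,1\}$ and, for every $v$, there is a $\bar v$ with $\kappa(0,\bar v)\le\kappa(1,v)$ and $\kappa(1,\bar v)\le\kappa(0,v)$. Its cut-off is
\begin{equation}\label{eq:tau}
\tau=\min_v\ \tfrac13\big[2\kappa(0,v)+\kappa(1,v)\big]\in[0,\infty].
\end{equation}
\item A channel is \textbf{equidistant}, with cut-off $\tau<\infty$, if $|\cX|\ge3$ and the following hold.
\begin{enumerate}
\item[(a)] For all $x,x'$ there is a $v$ with $\kappa(x,v)\le\tau$ and $\kappa(x',v)\le\tau$.
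\item[(b)] For each $x_0$ there is a function $\chi$ on $\cY$ with $\tau+\chi\in\Phi_{x_0}$ and $\tau-\chi\in\Phi_x$ for all $x\ne x_0$.
\end{enumerate}
\end{itemize}
Call a binary-input channel \textit{symmetric} if exchanging the two inputs amounts to relabeling the states and applying an involution to the outputs. Every such channel is balanced: take $\bar v$ to be the image of $v$ under the involution.

We use the minimax theorem in the following form \cite{sion}. If a real continuous function on a product of two convex sets, one of them compact, is convex in one argument and concave in the other, then the infimum over the former and the supremum over the latter commute.

\section{Results for General Channels}

\subsection{Balanced and Equidistant Channels}

\begin{theorem}\label{thm:main}
For a balanced or equidistant channel with cut-off $\tau$, and every $p>0$,
\[
C_f(p)=F_\tau(p).
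\]
Each fixed rate below $F_\tau(p)$ is achieved by deterministic codes with $P_e\le2^{-\Omega(n)}$ whose encoder and decoder run in time polynomial in $n$. This holds even if Calvin knows the message. At each fixed rate above $F_\tau(p)$, Calvin can keep even the average error probability bounded away from zero.
\end{theorem}

\begin{rem}
In \eqref{eq:primal}, Calvin simulates a memoryless channel for a fraction $\alpha$ of the block and pays $\tau$ per symbol to make the rest useless. The erasure model of \cite{srl} with $q<1$ is balanced, with $\tau=1$ and $E(\beta)=\min\{1-q,\beta\}$. For $p\le1$, Theorem~\ref{thm:main} then returns the closed-loop capacity $(1-p)(1-q)$ found there.
\end{rem}

\begin{proof}
\textbf{Converse:} Fix $R>F_\tau(p)$. The attack has two phases.
\begin{itemize}
\item \textbf{Babble:} For $t\le\ell$, Calvin imposes $V^t_{X_t}$, where the admissible channels $V^1,\dots,V^\ell$ are fixed in advance.
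\item \textbf{Push:} Having seen $Y^\ell$, he samples one or two imitations of Alice from Bob's posterior. He runs them on the true feedback and imposes output distributions that all the copies of Alice could produce.
\end{itemize}
We ignore the budget at first and enforce it at the end. The first lemma selects the babble phase.

\begin{lemma}\label{lem:babble}
There are $\epsilon,\gamma>0$ such that the following holds for all large $n$ and every code of rate $R$. There exist $\ell\le n$, admissible channels $V^1,\dots,V^\ell$ and distributions $Q^1,\dots,Q^\ell$ on $\cY$ for which the event $\cG$ that
\begin{align}
\sum_{t\le\ell}\log\frac{V^t_{X_t}(Y_t)}{Q^t(Y_t)}&\le n(R-\epsilon),\label{eq:G1}\\
\sum_{t\le\ell}\Gamma_t+(n-\ell)\tau&\le n(p-\epsilon)\label{eq:G2}
\end{align}
has probability at least $\gamma$. If $\tau=\infty$, then $\ell=n$.
\end{lemma}

\begin{proof}
By continuity, choose $\epsilon$ so that $p'=p-3\epsilon>0$ and $R'=R-3\epsilon>F_\tau(p')$. An \textit{action} is a pair $(V,Q)$, with $V$ admissible and $Q$ of full support. Its payoff at input $x$ is the vector
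\[
\xi(x)=\big(D(V_x\|Q),\ \kappa(x,V_x)\big).
\]
If $\tau<\infty$, we add an action \textit{skip} with constant payoff $(0,\tau)$.

We claim that for each nonzero $d\in[0,\infty)^2$, some action satisfies
\begin{equation}\label{eq:dir}
\langle d,\ \xi(x)-(R',p')\rangle<0\quad\text{for all }x.
\end{equation}
Since $I(P,V)=\inf_Q\sum_xP(x)D(V_x\|Q)$, the minimax theorem gives
\[
\inf_{V,Q}\max_x\big[D(V_x\|Q)+\beta\kappa(x,V_x)\big]=E(\beta).
\]
For $d=(1,\beta)$ with $\beta>0$, the claim now follows from
\[
\min\{E(\beta),\beta\tau\}\le F_\tau(p')+\beta p'<R'+\beta p'.
\]
For $d=(1,0)$, argue in the same way with $\beta$ so small that $F_\tau(p')+\beta p'<R'$. For $d=(0,1)$, use the idle states. The inequality \eqref{eq:dir} is strict and the set of directions is compact, so a finite set $\cA$ of actions serves for all $d$.

Consider first an adaptive attack with $k$ rounds. The rounds have nominal lengths $n_j\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ summing to $n$. Under action $(V,Q)$, Calvin imposes $V_{X_t}$ for the next $n_j$ channel uses. A skipped round takes no channel uses and has total payoff $n_j(0,\tau)$. Let $\ell$ be the number of channel uses taken by all rounds together.

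Let $a_j$ be the total payoff of round $j$ minus $n_j(R',p')$, and let $A_j=a_1+\dots+a_j$. Then $\|a_j\|\le bn/k$ for a constant $b$ independent of $k$ and $n\ge k$. In round $j$, Calvin plays an action satisfying \eqref{eq:dir} for the positive part $d=A_{j-1}^+$, or any action if this vector is zero. As $\|A_j^+\|$ is the distance from $A_j$ to the negative quadrant,
\[
\|A_j^+\|^2\le\|A_{j-1}^++a_j\|^2\le\|A_{j-1}^+\|^2+(bn/k)^2 .
\]
Fix $k\ge(b/\epsilon)^2$. Both coordinates of $A_k$ are then at most $\epsilon n$.

Given the past and $X_t$, the $t$th summands of \eqref{eq:G1} and \eqref{eq:G2} have mean $\xi(X_t)$. They are bounded because $\cA$ is finite. By Azuma's inequality, \eqref{eq:G1} and \eqref{eq:G2} hold with probability at least $1/2$ for large $n$. Hence, for some fixed sequence of actions, the probability that Calvin selects this sequence and both inequalities hold is at least $\gamma=1/(2|\cA|^k)$.

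Now let Calvin play this sequence regardless of what he sees. Each history on which the adaptive attack would have selected it keeps the same probability. Thus $\Pr(\cG)\ge\gamma$.
\end{proof}

Put $L=3$ for a balanced channel and $L=2$ for an equidistant one. The next lemma supplies the push phase.

\begin{lemma}\label{lem:push}
Let $\tau<\infty$, and suppose that $L$ input sequences $(x^j_t)_{t\le m}$ of known length $m$ are revealed one time step at a time. One can choose $v_t$ after step $t$ so that every $\kappa(x_t^j,v_t)$ is finite, and
\[
\sum_{t\le m}\kappa(x^j_t,v_t)\le\tau m+O(1)
\]
for at least two values of $j$.
\end{lemma}

\begin{proof}
For an equidistant channel, use (a) at every step.

For a balanced channel, let $v^{(0)}$ attain \eqref{eq:tau}, and put $a=\kappa(0,v^{(0)})$ and $b=\kappa(1,v^{(0)})$. There is a $v^{(1)}$ with $\kappa(1,v^{(1)})\le a$ and $\kappa(0,v^{(1)})\le b$. Minimality gives $2a+b\le2b+a$, so $a\le b$. Thus
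\[
\kappa(x,v^{(z)})\le a+(b-a)\ind\{x\ne z\},\qquad \tau=a+\tfrac{b-a}3 .
\]
It suffices to choose bits $z_t$ so that two of the sequences each disagree with $(z_t)$ at most $r=\lceil m/3\rceil$ times.

We use Berlekamp's rule. Let $z_t$ be the majority bit until the second smallest of the three disagreement counts equals $r$. If this never happens, we are done. If it happens at time $t$, copy from then on the sequence with the second smallest count. That count stays at $r$. The three counts at time $t$ sum to at most $t$, so the smallest is at most $t-2r$. It ends at no more than $m-2r\le r$.
\end{proof}

Consider the following experiment. Draw $Y^\ell$ as in the babble phase of Lemma~\ref{lem:babble}. Given $Y^\ell$, draw $L$ independent copies of $(U,X^\ell,S^\ell,\Gamma^\ell)$ from its conditional law, and call their messages $U_1,\dots,U_L$. For $t>\ell$, copy $j$ draws its input $X^j_t$ from $f_t$, using its own message and past inputs. Lemma~\ref{lem:push} selects $v_t$, and $Y_t$ is drawn from $v_t$. The state and cost of copy $j$ are drawn from their conditional law given $Y_t$ when $v_t$ is imposed on $X^j_t$.

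For each $j$, Calvin can realize this experiment with the real Alice as copy $j$. He knows $Y^\ell$ by snooping, so he can sample the other copies. After that he needs only Alice's inputs and the feedback.

By Jensen's inequality, all copies satisfy $\cG$ with probability $\E[\Pr(\cG|Y^\ell)^L]\ge\gamma^L$. To see that their messages are distinct, put $Q(y)=\prod_{t\le\ell}Q^t(y_t)$. For fixed $u$ and $y\in\cY^\ell$, the products $\prod_{t\le\ell}f_t(x_t|u,x^{t-1},y^{t-1})$ sum to one over $x^\ell$. Therefore \eqref{eq:G1} gives
\[
\Pr(U=u,\,Y^\ell=y,\,\cG)\le\frac{2^{n(R-\epsilon)}}{M}Q(y)\le2^{-\epsilon n}Q(y).
\]
Two given copies thus satisfy $\cG$ and share a message with probability
\[
\sum_{y,u}\Pr(U=u,Y^\ell=y,\cG)\Pr(U=u,\cG\,|\,Y^\ell=y)\le2^{-\epsilon n}.
\]

By Azuma's inequality, with probability $1-o(1)$ no copy pays more than $\sum_{t>\ell}\kappa(X^j_t,v_t)+\epsilon n/4$ in the push phase. Combine this with \eqref{eq:G2} and Lemma~\ref{lem:push}. With probability at least $\gamma^L-o(1)$, the messages are distinct and at least two copies have total cost at most $n(p-\epsilon/2)$. Bob's estimate is wrong for one of these two. Hence, for some fixed $j$,
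\[
\Pr\big(\hat U\ne U_j,\ \text{copy $j$ pays}\le n(p-\tfrac\epsilon2)\big)\ge\frac{\gamma^L}{L}-o(1).
\]
Calvin runs the experiment with Alice as copy $j$, and idles once his remaining budget is below the largest possible cost of one step. This strategy is feasible. For large $n$ it agrees with the experiment on the displayed event, which proves the converse.

\medskip
\textbf{Achievability:} Fix $0<R<F_\tau(p)$. Choose $\beta>0$, $\omega$ and $\epsilon>0$ such that
\begin{equation}\label{eq:param}
R+\beta(p+\epsilon)<\omega<\min\{E(\beta),\beta\tau\}.
\end{equation}
At each step, the code assigns to every message $u$ an input symbol and an estimator for that symbol. The \textit{score} $\sigma_t(u)$ is the sum of the values these estimators take at $Y_1,\dots,Y_t$. The \textit{weight} of $u$ is $w_t(u)=2^{-\beta\sigma_t(u)}$. The score of the true message is unlikely to exceed $n(p+\epsilon)$. We will arrange that, for every output sequence, any two messages have an average score above this level.

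A \textit{move} is an input distribution $P$ together with estimators $\varphi_x\in\Phi_x$. Its \textit{gain} is the function
\begin{equation}\label{eq:gain}
g(y)=-\log\sum_xP(x)2^{-\beta\varphi_x(y)}.
\end{equation}
If a set of messages has its weight divided among the inputs according to $P$, then the output $y$ multiplies this weight by $2^{-g(y)}$. A single message cannot be divided. It must use a \textit{pure} move, with $P=\delta_x$ and $g=\beta\varphi_x$. The next lemma handles one divisible set together with any number of single messages. It is proved in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
There is a constant $B>0$ with the following property. Let $(\lambda_0,\lambda_1,\dots,\lambda_r)$ be a probability vector of any length, with $\lambda_i\le1/2$ for $i\ge1$. Then there are a move for index $0$ and pure moves for the other indices whose gains satisfy
\begin{equation}\label{eq:split}
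\sum_{i=0}^r\lambda_ig_i(y)\ge\omega\quad\text{for all }y\in\cY .
\end{equation}
All the estimators used satisfy $\beta|\varphi|\le B$, and so $|g_i|\le B$.
\end{lemma}

Alice and Bob maintain $N=(|\cX|-1)n+2$ \textit{slots}. Each message either occupies a slot of its own or belongs to the \textit{crowd}. Initially all messages are in the crowd and all scores are zero. Slot $i$ has a running total $G_i$, also initially zero. Put $\eta=(2/B)\sqrt{(\ln N)/n}$.

\textbf{Encoder:} Step $t$ consists of the following operations.
\begin{enumerate}
\item Define a distribution on unordered pairs of distinct slots by
\[
\pi_{ij}\propto\exp\big(-\eta(G_i+G_j)/2\big),
\]
and set $\lambda_i=\frac12\sum_{j\ne i}\pi_{ij}$. These numbers sum to one, and each is at most $1/2$. Let $\lambda_0$ be their sum over the vacant slots. Apply Lemma~\ref{lem:split} to $\lambda_0$ and the $\lambda_i$ of the occupied slots. A message in a slot is assigned the symbol and estimator of that slot's pure move.
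\item Let $(P,\varphi)$ be the move for index $0$, and let $Z$ be the total weight of the crowd. Lay the crowd's messages in increasing order along $[0,Z]$, as segments of lengths $w_{t-1}(u)$. Cut $[0,Z]$ into consecutive pieces of lengths $P(x)Z$. A message whose segment lies in piece $x$ is assigned $x$ and $\varphi_x$.
\item At most $|\cX|-1$ segments have a cut in their interior. Each of these messages leaves the crowd and takes a vacant slot. For this step only, it is assigned a fixed symbol and the zero estimator.
\item Alice sends the symbol assigned to $U$, and the scores are updated with $Y_t$. Each slot that was vacant at the start of the step adds $g_0(Y_t)$ to its total. Every other slot $i$ adds $g_i(Y_t)$.
\end{enumerate}

\textbf{Decoder:} The assignments depend only on past outputs, so Bob can compute them. He outputs a message of least final score.

\begin{lemma}\label{lem:pair}
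For every output sequence and all $u\ne u'$,
\[
\beta\,\frac{\sigma_n(u)+\sigma_n(u')}2\ge n\omega-\log M-B-2B\sqrt{n\ln N}.
\]
\end{lemma}

\begin{proof}
Write $G_i(t)$ for the total of slot $i$ after step $t$, and let
\[
\Psi_t=\sum_{i<j}\exp\big(-\eta(G_i(t)+G_j(t))/2\big).
\]
In step $t$, the increment of $(G_i+G_j)/2$ lies in $[-B,B]$. By \eqref{eq:split}, its mean under $\pi$ is at least $\omega$. Hoeffding's lemma gives $\Psi_t\le\Psi_{t-1}\exp(-\eta\omega+\eta^2B^2/2)$. Since $\Psi_0\le N^2$, we obtain for all $i\ne j$
\begin{align}
\frac{G_i(n)+G_j(n)}2&\ge n\omega-\frac{n\eta B^2}2-\frac{2\ln N}\eta\nonumber\\
&=n\omega-2B\sqrt{n\ln N}.\label{eq:hedge}
\end{align}

Next we relate totals to scores. At least two slots are always vacant, and the vacant slots share a common total $G_0(t)$. Let $Z_t$ be the weight of the crowd after step $t$. The messages that stay in the crowd and are assigned $x$ had weight at most $P(x)Z_{t-1}$. Hence $Z_t\le Z_{t-1}2^{-g_0(Y_t)}$, and so $Z_t\le M2^{-G_0(t)}$.

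If $u$ enters slot $i$ in step $t$, then
\[
w_t(u)=w_{t-1}(u)\le Z_{t-1}\le M2^{-G_0(t-1)}\le M2^{B-G_i(t)}.
\]
From then on, $\beta\sigma(u)$ and $G_i$ have equal increments. Thus
\begin{equation}\label{eq:score}
\beta\sigma_n(u)\ge G_i(n)-\log M-B.
\end{equation}
If $u$ is still in the crowd at the end, then $w_n(u)\le Z_n$, and \eqref{eq:score} holds for every vacant slot $i$. Two distinct messages therefore satisfy \eqref{eq:score} with two distinct slots. Now apply \eqref{eq:hedge}.
\end{proof}

By Lemma~\ref{lem:pair} and \eqref{eq:param}, for large $n$ any two messages have average score greater than $n(p+\epsilon)$. Bob is therefore correct whenever $\sigma_n(U)\le n(p+\epsilon)$.

Let $\varphi^t$ be the estimator assigned to $U$ in step $t$. It is determined by $(U,Y^{t-1})$ and belongs to $\Phi_{X_t}$. By \eqref{eq:est}, the bounded variable $\varphi^t(Y_t)-\Gamma_t$ has nonpositive mean given $U$, the past, $X_t$ and $S_t$. This is true even if Calvin knows $U$. Since $\sum_t\Gamma_t\le pn$, Azuma's inequality gives, for every message $u$,
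\[
\Pr\big(\sigma_n(u)>n(p+\epsilon)\,\big|\,U=u\big)\le2^{-\Omega(n)}.
\]
The running time is verified in Appendix~\ref{app:time}.
\end{proof}

\subsection{Substitutions Before a Memoryless Channel}

\begin{corollary}\label{cor:sub}
Let $T$ be a DMC with linearly independent rows. Its substitution channel has capacity $F_{1/3}(p)$ if $|\cX|=2$, and $F_{1/2}(p)$ if $|\cX|\ge3$.
\end{corollary}

\begin{rem}
For binary inputs, this covers every DMC of positive capacity. When $T$ is noiseless, the score of the true message never exceeds Calvin's cost, so our codes make no errors at all. The corollary then also gives the zero-error feedback capacity for nonbinary alphabets, part of which is listed as open in \cite{rjlp}.
\end{rem}

\begin{proof}
Every output distribution that Calvin can impose equals $\zeta T$ for a unique distribution $\zeta$ on $\cX$, and $\kappa(x,\zeta T)=1-\zeta(x)$. If $|\cX|=2$, exchanging $\zeta(0)$ and $\zeta(1)$ shows that the channel is balanced, and \eqref{eq:tau} gives $\tau=1/3$.

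If $|\cX|\ge3$, condition (a) holds with $\tau=1/2$ and $\zeta=(\delta_x+\delta_{x'})/2$. By linear independence, there is a $\chi$ with
\[
\sum_yT(y|s)\chi(y)=\tfrac12-\ind\{s=x_0\}\quad\text{for all }s.
\]
In state $s$, the function $\frac12+\chi$ has mean $\ind\{s\ne x_0\}$. The function $\frac12-\chi$ has mean $\ind\{s=x_0\}$, which is at most $\ind\{s\ne x\}$ for $x\ne x_0$. This is (b).
\end{proof}

\subsection{A Channel Where the Formula Fails}

One might expect every channel to have capacity $F_\tau$ for a suitable $\tau$. This is false, even without random noise.

\begin{proposition}\label{prop:counter}
There is a finite channel for which the function $C_f$ differs from $F_\tau$ for every $\tau\in[0,\infty]$.
\end{proposition}

\begin{proof}
Let $\cX=\cS=\cY$ consist of three \textit{letters} and $2^{10}$ \textit{numerals}, and let $Y_t=S_t$. Leaving a symbol unchanged is free. Changing a letter into another letter costs $2$, and every other change costs $1$.

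If Alice uses only letters, the channel is equidistant with cut-off $1$. For (a), output a numeral. For (b), let $\chi$ be $-1$ at $x_0$, $1$ at the other letters and $0$ at the numerals. When the input is a uniform letter, an output independent of the input has mean cost at least $1$. By \eqref{eq:primal} and Theorem~\ref{thm:main}, $C_f(p)>0$ for all $p<1$. This rules out $\tau<1$.

For $\tau\ge1$, take $P$ uniform on the numerals. Fano's inequality gives $I(P,V)\ge10(1-K(P,V))-1$. At $p=2/3$, the constraint in \eqref{eq:primal} forces $\alpha(1-K(P,V))\ge1/3$. Hence $F_\tau(2/3)\ge7/3$. We show that $C_f(2/3)\le2$.

Let $3$ divide $n$. Run two copies of Alice on the same feedback, with independent messages $U_0,U_1$ and independent private randomness. When copy $0$ sends a letter, output that letter. When it sends a numeral, output the symbol of copy $1$. Continue until copy $0$ has sent either $2n/3$ numerals (call this event $J$) or $n/3$ letters. In the remaining steps, output the symbol of copy $0$ on $J$, and a fixed numeral otherwise.

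Copy $0$ always pays at most $2n/3$. On $J$, copy $1$ has $2n/3$ free steps, so it also pays at most $2n/3$. Calvin can cast the real Alice as either copy, idling if he would otherwise exceed his budget. Therefore
\[
\Pr(\hat U\ne U_0)\le P_e,\qquad\Pr(J,\ \hat U\ne U_1)\le P_e .
\]
Fix the message and randomness of copy $1$, which are independent of $U_0$. Outside $J$, there are then at most $4^n$ possible output sequences, since all numerals sent by copy $0$ have the same effect. So $\Pr(J^c,\ \hat U=U_0)\le4^n/M$. As $\Pr(U_0=U_1)=1/M$,
\[
1-P_e\le\Pr(\hat U=U_0)\le4^n/M+P_e+1/M .
\]
For $R>2$, this gives $P_e\ge1/2-o(1)$.
\end{proof}

\section{Results for Bit-Flips}

\subsection{With Perfect Snooping}

Let $C_f(p,q)$ be the capacity of BSC($q$)-ADV($p$)-FS with transmitter feedback.

\begin{theorem}\label{thm:bsc}
For $0\le q<1/2$,
\[
C_f(p,q)=\begin{cases}
1-h_2(p\star q),&0\le p\le p_0,\\[3pt]
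\frac{1-3p}{1-3p_0}\big(1-h_2(p_0\star q)\big),&p_0\le p\le\frac13,\\[3pt]
0,&p\ge\frac13,
\end{cases}
\]
where $p_0$ is the unique solution in $(0,1/3)$ of
\begin{equation}\label{eq:p0}
3+(1+q)\log(p_0\star q)+(2-q)\log(1-p_0\star q)=0 .
\end{equation}
\end{theorem}

\begin{rem}
At $q=0$, equation \eqref{eq:p0} reads $8p_0(1-p_0)^2=1$. Its solution $p_0=(3-\sqrt5)/4$ is that of \cite{berlekamp,zigangirov}.
\end{rem}

\begin{proof}
For $p=0$, this is the feedback capacity of the BSC \cite{shannon}. For $p>0$, Corollary~\ref{cor:sub} gives $C_f(p,q)=F_{1/3}(p)$. This function is evaluated in Appendix~\ref{app:form}.
\end{proof}

The estimators show why the noise does not move the cut-off. The function
\[
\varphi_x(y)=\frac{\ind\{y\ne x\}-q}{1-2q}
\]
is an unbiased estimate of Calvin's cost at input $x$, and $\varphi_0+\varphi_1=1$. Suppose that slots of total $\lambda$-mass $\theta\in[1/3,1/2]$ send $1$ and the others send $0$. Score the lighter side with $\varphi_1$ and the heavier side with the scaled estimator $\frac{\theta}{1-\theta}\varphi_0$. The weighted score then rises by exactly $\theta\ge1/3$, whichever bit Bob receives and whatever $q$ is.

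The cut-off does move if Calvin sees the current noise bit before he acts. His state is then a map from that bit to a flip decision, and his cost is random. This channel is balanced, with $\kappa(x,v)=|v(1-x)-q|$. Theorem~\ref{thm:main} gives its capacity, and \eqref{eq:tau} gives $\tau=(1-2q)/3$.

\subsection{With Noisy or No Snooping}

Return to the model of Theorem~\ref{thm:bsc}, but let Calvin see past outputs only through an independent BSC($\rho$). Alice's feedback remains perfect. The value $\rho=1/2$ means that there is no snooping.

\begin{theorem}\label{thm:noisy}
For $0<p<1/2$, $0<q<1/2$ and $0<\rho\le1/2$, the closed-loop capacity is $1-h_2(p\star q)$.
\end{theorem}

\begin{rem}
For erasures, snooping does not affect the closed-loop capacity \cite{srl}. For bit-flips with $0<p,q<1/2$, Theorems~\ref{thm:bsc} and~\ref{thm:noisy} show that perfect snooping lowers it exactly when $p>p_0$.
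\end{rem}

\begin{proof}
\textbf{Converse:} Independent flips of probability $p-\epsilon$ respect the budget with probability $1-o(1)$. They create a BSC($(p-\epsilon)\star q$), whose capacity is not increased by feedback.

\textbf{Achievability:} We use a result of Langberg \cite{langberg}. For $r<1/2$, a uniform secret key of $O(\log n)$ bits, shared by Alice and Bob, allows every rate below $1-h_2(r)$ with vanishing error. This holds against any adversary who sees the codeword and flips at most a fraction $r$ of its bits.

Alice first sends $m=\lfloor\epsilon n\rfloor$ zeros. Given Calvin's flips and observations in this phase, the bits $Y_1,\dots,Y_m$ are independent, and each takes either value with probability at least $q\rho$. Alice and Bob form $k=O(\log n)$ disjoint groups of $\lfloor m/k\rfloor$ of these bits and use the parities as a key. Given Calvin's view, this key is within $k(1-2q\rho)^{\lfloor m/k\rfloor}=o(1)$ of uniform in total variation.

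They use Langberg's code for the rest of the block. By Azuma's inequality, with probability $1-o(1)$ Calvin and the BSC together change at most a fraction $r=\frac{p}{1-\epsilon}\star q+\epsilon$ of these bits. An adversary who sees the codeword can simulate both of them. So, for small $\epsilon$, every rate below $(1-\epsilon)(1-h_2(r))$ is achievable. Let $\epsilon\to0$.
\end{proof}

\section{Conclusion}

We have determined the closed-loop capacity of balanced and equidistant channels against a snooping online adversary, and achieved it with efficient deterministic codes. For bit-flips, random noise lowers the Berlekamp--Zigangirov curve but leaves its cut-off at $1/3$. We have not determined the capacity outside these two classes, for instance for substitutions before a general DMC with linearly dependent rows. By Proposition~\ref{prop:counter}, a theorem covering all finite channels will need a different formula.

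\begin{thebibliography}{99}
\bibitem{shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp. 8--19, 1956.

\bibitem{berlekamp} E.~R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, Massachusetts Institute of Technology, 1964.

\bibitem{zigangirov} K.~Zigangirov, ``On the number of correctable errors for transmission over a binary symmetrical channel with feedback,'' \emph{Problemy Peredachi Informatsii}, vol.~12, no.~2, pp. 3--19, 1976.

\bibitem{srl} V.~Suresh, E.~Ruzomberka, and D.~J. Love, ``Stochastic-adversarial channels: Online adversaries with feedback snooping,'' arXiv:2104.07194, 2021.

\bibitem{srwl} V.~Suresh, E.~Ruzomberka, C.-C. Wang, and D.~J. Love, ``Causal adversarial channels with feedback snooping,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, 2022.

\bibitem{poster} V.~Suresh and D.~J. Love, ``Causal adversarial binary symmetric channel with feedback snooping,'' poster 460-08C, CERIAS Security Symposium, Purdue University, 2020.

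\bibitem{djls} B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``Upper bounds on the capacity of binary channels with causal adversaries,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, pp. 3753--3763, 2013.

\bibitem{cjl} Z.~Chen, S.~Jaggi, and M.~Langberg, ``A characterization of the capacity of online (causal) binary channels,'' in \emph{Proc. ACM STOC}, 2015, pp. 287--296.

\bibitem{zjls} Y.~Zhang, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``The capacity of causal adversarial channels,'' arXiv:2205.06708, 2022.

\bibitem{ahlswede} R.~Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol.~25, pp. 239--252, 1973.

\bibitem{ahlswedecai} R.~Ahlswede and N.~Cai, ``The AVC with noiseless feedback and maximal error probability: A capacity formula with a trichotomy,'' in \emph{Numbers, Information and Complexity}. Kluwer, 2000.

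\bibitem{adl} R.~Ahlswede, C.~Deppe, and V.~Lebedev, ``Non-binary error correcting codes with noiseless feedback, localized errors, or both,'' in \emph{Proc. IEEE ISIT}, 2006.

\bibitem{joshi} P.~Joshi, A.~Purkayastha, Y.~Zhang, A.~J. Budkuley, and S.~Jaggi, ``On the capacity of additive AVCs with feedback,'' in \emph{Proc. IEEE ISIT}, 2022, pp. 504--509.

\bibitem{rjlp} E.~Ruzomberka, Y.~Jang, D.~J. Love, and H.~V. Poor, ``Adversarial channels with $O(1)$-bit partial feedback,'' arXiv:2305.14541, 2023.

\bibitem{wuwagner} K.~Wu and A.~B. Wagner, ``A practical coding scheme for the BSC with feedback,'' arXiv:2102.02358, 2021.

\bibitem{reliability} ``Fixed-length feedback reliability of finite discrete memoryless channels,'' arXiv:2612.28071, 2026.

\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, pp. 1--8, 1956.

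\bibitem{horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, pp. 136--143, 1963.

\bibitem{shayevitz} O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1186--1222, 2011.

\bibitem{li} C.~T. Li, ``A non-probabilistic game-theoretic information theory which subsumes probabilistic channel coding,'' arXiv:2604.10868, 2026.

\bibitem{freund} Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, pp. 119--139, 1997.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp. 171--176, 1958.

\bibitem{langberg} M.~Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. IEEE FOCS}, 2004, pp. 325--334.
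\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

We will collect the indices into groups and give all members of a group the same move. The \textit{mass} of a group is the sum of its $\lambda_i$.

\textbf{A Convexity Property:} Fix an input distribution for each group. Then the set of mass vectors for which some choice of estimators satisfies \eqref{eq:split} is convex. Indeed, suppose that masses $a_i$ work with estimators $\varphi^i$ and that masses $b_i$ work with estimators $\psi^i$. For the masses $ta_i+(1-t)b_i$, give group $i$ the estimators
\[
\frac{ta_i\varphi^i+(1-t)b_i\psi^i}{ta_i+(1-t)b_i},
\]
or zero if the denominator vanishes. The gain \eqref{eq:gain} is concave in the estimators, so \eqref{eq:split} follows.

\textbf{A Move for the Crowd Alone:} Let $P$ attain $E(\beta)$. We show that there are estimators $\varphi_x\in\Phi_x$ with
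\begin{equation}\label{eq:crowd}
-\log\sum_xP(x)2^{-\beta\varphi_x(y)}>\omega\quad\text{for all }y .
\end{equation}
First we claim that every $P'$ whose support lies in that of $P$ satisfies
\begin{equation}\label{eq:pyth}
E(P',\beta)+D(P'\|P)\ge E(\beta).
\end{equation}
The quantity $E(P',\beta)-H(P')$ is the minimum of $-H(X|Y)+\beta\,\E c(X,S)$ over laws of $(X,S)$ with $X\sim P'$. This objective is convex in the law of $(X,S)$, so the minimum is convex in $P'$. For small $t>0$, write $P=tP'+(1-t)P''$ with $P''$ a distribution. Convexity and $E(P'',\beta)\le E(\beta)$ give
\begin{align*}
t\big[E(\beta)-E(P',\beta)\big]&\le H(P)-tH(P')-(1-t)H(P'')\\
&=tD(P'\|P)+(1-t)D(P''\|P).
\end{align*}
Since $D(P''\|P)=O(t^2)$, dividing by $t$ and letting $t\to0$ proves \eqref{eq:pyth}.

Let $g$ be the gain of a move $(P,\varphi)$. The Gibbs variational formula, applied for each $y$, gives
\[
\min_yg(y)=\min_J\Big[D(J\|P\times J_Y)+\beta\sum_{x,y}J(x,y)\varphi_x(y)\Big].
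\]
Here $J$ ranges over distributions on $\operatorname{supp}(P)\times\cY$, and $J_Y$ is the output marginal. The bracket is convex and continuous in $J$ and affine in $\varphi$. So we may take the supremum over $\varphi$ inside the minimum. Write $J(x,y)=P'(x)V_x(y)$. By \eqref{eq:lp}, the supremum of the bracket is
\[
D(P'\|P)+I(P',V)+\beta K(P',V),
\]
possibly infinite. By \eqref{eq:pyth}, this is at least $E(\beta)>\omega$. This proves \eqref{eq:crowd}.

\textbf{The Case $\lambda_0\le1/2$:} Here every index receives a pure move. Start with singleton groups, and merge the two lightest as long as there are at least four groups. This leaves three groups, possibly including an empty one, with masses $a_1,a_2,a_3\le1/2$.

Suppose that the channel is balanced. The heaviest group has mass $\theta\in[1/3,1/2]$. Let it send $1$, and let the others send $0$. By \eqref{eq:lp} and the minimax theorem,
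\begin{multline*}
\sup_{\varphi_0\in\Phi_0,\ \varphi_1\in\Phi_1}\ \min_y\big[(1-\theta)\varphi_0(y)+\theta\varphi_1(y)\big]\\
=\min_v\big[(1-\theta)\kappa(0,v)+\theta\kappa(1,v)\big].
\end{multline*}
The right side equals $\tau$ at $\theta=1/3$, and also at $\theta=2/3$ because the channel is balanced. As $\beta\tau>\omega$, suitable estimators exist at these two values. The convexity property covers all values between them.

Suppose that the channel is equidistant. Give the three groups distinct symbols. By (b), the masses $(\frac12,\frac12,0)$ work with the estimators $\tau+\chi$ and $\tau-\chi$, since the weighted gain is then $\beta\tau>\omega$. The same holds for $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. The vector $(a_1,a_2,a_3)$ is the convex combination of these three with coefficients $1-2a_3$, $1-2a_2$ and $1-2a_1$.

\textbf{The Case $\lambda_0>1/2$:} Take $P$ and $\varphi$ from \eqref{eq:crowd}. Let $x_0$ be a most likely symbol under $P$, and put $\mu_0=P(x_0)$. All indices $i\ge1$ form one group, which has mass $\mu=1-\lambda_0<1/2$ and sends $x_0$.

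If $\mu\le\mu_0$, give this group the estimator $\varphi_{x_0}$, and call its gain $g_1$. Give index $0$ the estimators $\varphi$ and the input distribution
\[
P_\mu=\frac{P-\mu\delta_{x_0}}{1-\mu}.
\]
By Jensen's inequality and \eqref{eq:crowd},
\begin{align*}
(1-\mu)g_0+\mu g_1&\ge-\log\big[(1-\mu)2^{-g_0}+\mu2^{-g_1}\big]\\
&=-\log\sum_xP(x)2^{-\beta\varphi_x}>\omega .
\end{align*}
This settles the balanced case, where $\mu_0\ge1/2$.

It remains to treat an equidistant channel with $\mu_0<\mu<1/2$. Give index $0$ the distribution $P_{\mu_0}$, which puts no mass on $x_0$. We have just seen that the masses $(1-\mu_0,\mu_0)$ work for this choice. The masses $(\frac12,\frac12)$ also work, since (b) provides the gains $g_0=\beta(\tau-\chi)$ and $g_1=\beta(\tau+\chi)$. The convexity property covers $(1-\mu,\mu)$.

In all cases, the estimators are convex combinations of finitely many functions that do not depend on $\lambda$ or $r$. This gives the constant $B$. \hfill$\square$

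\section{Running Time of the Code}\label{app:time}

The construction in Appendix~\ref{app:split} uses $\beta$, one distribution $P$ and finitely many estimators. They satisfy the required gain inequalities strictly, and estimators may be lowered. We may therefore take all these constants to be rational. Given $\lambda$, the moves are then found in polynomial time.

Store the crowd as a list of runs of consecutive messages of equal weight. Each step adds at most $|\cX|-1$ runs, so there are $O(n)$ runs and slots. A cut is located by summing the weights of the runs and doing one division within a run. Computing $\pi$ takes $O(n^2)$ operations. Bob decodes by comparing $O(n)$ weights.

To bound the precision, replace $\pi$ by a rational distribution within $O(1/n)$ in total variation. Replace each $P(x)$ in the crowd's move, and each factor $2^{-\beta\varphi_x(y)}$, by an upper approximation that is a multiple of $1/n$ and is accurate to $O(1/n)$. Compute the gains \eqref{eq:gain} from the rounded values.

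The rounded estimators are no larger than the original ones, so they remain estimators. The rounded pieces still cover $[0,Z]$, and the bound $Z_t\le Z_{t-1}2^{-g_0(Y_t)}$ still holds. Inequality \eqref{eq:split} loses $O(1/n)$ per step, so Lemma~\ref{lem:pair} loses $O(1)$ in total. All weights are now rational numbers of $O(n\log n)$ bits. The encoder and decoder thus run in polynomial time.

\section{Form of $C_f(p,q)$}\label{app:form}

For the bit-flip channel, $E(P,\beta)$ is concave in $P$ and unchanged when the inputs are exchanged. The uniform $P$ is therefore optimal. For this $P$, convexity and symmetry show that Calvin may flip both inputs with the same probability $r\le1/2$. Hence
\[
E(\beta)=\min_{0\le r\le1/2}\big[f(r)+\beta r\big],\qquad f(r)=1-h_2(r\star q).
\]
By \eqref{eq:F}, $F_{1/3}$ is the supremum of the decreasing affine functions that lie below $f$ on $[0,1/2]$ and are nonpositive at $1/3$.

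The function $f$ is decreasing and strictly convex. Its tangent at $r$ takes the following value at $1/3$:
\begin{align*}
\Delta(r)&=f(r)+(\tfrac13-r)f'(r)\\
&=1+\tfrac{1+q}3\log(r\star q)+\tfrac{2-q}3\log(1-r\star q).
\end{align*}
We have $\Delta'(r)=(\frac13-r)f''(r)>0$ on $(0,1/3)$, and $\Delta(1/3)=f(1/3)>0$. If $q=0$, then $\Delta(r)\to-\infty$ as $r\to0$. If $q>0$, put $d=1-2q$. Then
\begin{align*}
(3\ln2)\,\Delta(0)&=\frac32\ln(1-d^2)+\frac d2\ln\frac{1+d}{1-d}\\
&=\sum_{k\ge1}\Big(\frac1{2k-1}-\frac3{2k}\Big)d^{2k}<0 .
\end{align*}
So $\Delta$ has exactly one zero $p_0$ in $(0,1/3)$, and the equation $\Delta(p_0)=0$ is \eqref{eq:p0}.

For $p\le p_0$, the tangent at $p$ is nonpositive at $1/3$. Hence $F_{1/3}(p)=f(p)$. For $p_0\le p\le1/3$, each of the affine functions above is at most $f(p_0)$ at $p_0$ and at most $0$ at $1/3$. The tangent at $p_0$ attains both bounds, so
\[
F_{1/3}(p)=\frac{1-3p}{1-3p_0}f(p_0).
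\]
Finally, $F_{1/3}(p)=0$ for $p\ge1/3$. This is the expression in Theorem~\ref{thm:bsc}.

\end{document}
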